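# The Cost of Sequential Updates for Chain-Structured Maximum Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

If the labels of a maximum entropy (Maxent) model can be listed, updating the weights one by one costs about as much as updating them in parallel. We ask what happens when the label is a sequence. For a linear chain of length $\ell$ over $K$ labels, a parallel iteration takes $O(\ell K^2)$ operations, while the existing exact way to update the $K^2$ transition weights one by one takes $O(\ell K^4)$. We reduce this to $O(\ell K^3\sqrt{\min(\ell,K)})$ for the row-by-row order, with a bounded number of trial steps per weight. Among exact methods that only add and multiply nonnegative quantities, this cost is optimal over all update orders, provided $\ell$ and $K$ are large and $\ell$ is polynomially bounded in $K$. In the same model, one order needs $\Omega(\ell K^4)$ operations. If subtraction is allowed, matching the parallel cost for all $\ell$ and $K$ would give quadratic-time matrix multiplication.

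## 1 Introduction

A Maxent model assigns to a label $y$ in a context $x$ the probability

$$P_w(y|x)=\frac{S_w(x,y)}{T_w(x)},\qquad S_w(x,y)=e^{\sum_t w_tf_t(x,y)},\qquad T_w(x)=\sum_yS_w(x,y).$$

Given an empirical distribution $\tilde P$, training minimizes

$$L(w)=\sum_x\tilde P(x)\log T_w(x)-\sum_tw_t\tilde P(f_t)+\frac{\|w\|^2}{2\sigma^2}.\tag{1}$$

Huang et al. (2009) divide iterative scaling methods for (1) into two groups. Parallel methods, such as GIS (Darroch and Ratcliff, 1972), change all weights together. Sequential methods, such as SCGIS (Goodman, 2002) and coordinate descent (CD), change one weight and bring the model up to date before the next. We call one sequential pass a *sweep*. In their analysis a sweep is as cheap as a parallel iteration, because every $S_w(x,y)$ is stored and only the affected values are revised.

In tagging and chunking, $y$ is often a whole label sequence, as in conditional random fields (Lafferty et al., 2001). The values $S_w(x,y)$ are then too many to store. Dynamic programming keeps a parallel iteration cheap. Can it do the same for a sweep?

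We answer this question for the transition weights of a linear chain. Section 2 defines the problem and the *monotone* model of computation, which contains the usual sum-product recursions. Section 3 gives a faster exact sweep. Section 4 shows that no update order improves on it in this model, and then considers subtraction. Table 1 lists the monotone bounds.

| Update | Operations | Source |
|---|---|---|
| Parallel | $O(\ell K^2)$ | forward-backward |
| Sequential, any order | $O(\ell K^4)$ | one pass per weight |
| Sequential, row by row | $O(\ell K^3\sqrt{\min(\ell,K)})$ | Theorem 1 |
| Sequential, every order | $\Omega(\ell K^3\sqrt{\min(\ell,K)})$ | Theorem 2 |
| Sequential, worst order | $\Omega(\ell K^4)$ | Theorem 3 |

Table 1: Monotone cost per sentence of updating all transition weights. The lower bounds assume that $\ell$ and $K$ are large. Theorem 2 also assumes $\ell\le K^p$ for a fixed $p$.

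**Notation** $\ell\ge2$ is the length of a sentence, $K$ is the number of labels per position, and $[n]=\{1,\dots,n\}$.

## 2 A Framework for Sweeps

### 2.1 The Framework

Fix a sentence $x$. The transition feature $e=(i,j)$ counts how often label $j$ follows label $i$. Put $M_{ij}=e^{w_{(i,j)}}$, and collect the features that inspect only $y_s$ in a factor $d_s(y_s)$. Then $T_w(x)$ equals

$$T(M)=\sum_{y\in[K]^\ell}\ \prod_{s=1}^{\ell}d_s(y_s)\prod_{s=1}^{\ell-1}M_{y_sy_{s+1}}.\tag{2}$$

We call $y$ a *path* and its term in (2) its *weight*. The model expectation of feature $e$ is $N_e(M)/T(M)$, where

$$N_e(M)=M_e\,\partial T/\partial M_e.$$

**Evaluations** A sweep visits the entries of $M$ in an order $e_1,\dots,e_{K^2}$ and replaces each old value by a new one. Let $M^t$ be the matrix just before $e_t$ is replaced. An *evaluation* returns $T$ at $M^t$ with entry $e_t$ set to a trial value $\theta$.

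The same computation gives the first two derivatives with respect to $\log\theta$, at a constant factor in cost: substitute $\theta(1+\varepsilon+\varepsilon^2/2)$ and work modulo $\varepsilon^3$ (cf. Li and Eisner, 2009). So SCGIS needs one evaluation per feature and sentence. The CD method of Huang et al. needs one for its Newton direction and one for each line search trial.

**Circuits** The new values depend on the whole training set, so we treat them as inputs to the computation for one sentence. A *sweep circuit* for an order is an arithmetic circuit with binary $+,-,\times$ gates and real constants. Its inputs are the factors $d_s(a)$ and the old and new entries of $M$. It computes either

- $T(M^t)$ for all $t$, or
- $N_{e_t}(M^t)$ for all $t$.

It is *monotone* if it uses only $+$, $\times$ and nonnegative constants. Our lower bounds hold for both kinds of output, even though the circuit sees all new values in advance. A circuit that is correct on positive inputs computes these polynomials identically, so we may substitute zeros into it.

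### 2.2 Existing Methods

Forward-backward gives all $N_e$ at one matrix in $O(\ell K^2)$ operations. This is an instance of the theorem of Baur and Strassen (1983): all first derivatives of a polynomial can be computed with a constant factor more gates than the polynomial itself. A sweep needs each derivative at a different point, so the theorem does not apply.

Sokolovska et al. (2010) develop CD for linear chains. Their single-coordinate algorithm runs forward-backward for each feature, which costs $O(\ell K^4)$ for dense transitions. To reduce the cost, they approximate second derivatives and update blocks of weights together. We know of no better published bound for an exact sweep.

Tree contraction (Delcher et al., 1996) absorbs a change at one position with $O(\log\ell)$ matrix operations. A transition weight acts at every position, so this gives no saving here.

Our method borrows the idea of preprocessing around the locations of upcoming changes from dynamic algorithms with lookahead (Sankowski and Mucha, 2010). On the side of lower bounds, Backurs and Tzamos (2017) encode cliques in a chain to obtain conditional hardness for one Viterbi computation. We also use clique-like polynomials, but our monotone bounds concern a whole sweep and need no hardness assumption.

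### 2.3 Counting operations

Let $\Gamma$ be a set of tuples with a common number of coordinates, at least two. Let $\mathcal H$ be a family of sets of coordinates such that any two coordinates lie in a common member. To $\gamma\in\Gamma$ attach the monomial

$$\mu_\gamma=\prod_{H\in\mathcal H}\langle\gamma|_H\rangle^{n_H},\qquad n_H\ge1,$$

where there is a separate variable $\langle\gamma|_H\rangle$ for each $H$ and each assignment of values to $H$. We call such a set of monomials *linked*.

The next lemma combines two known tools. One is the extraction of lowest terms (Jerrum and Snir, 1982). The other is the counting bound of Schnorr (1976); see also Gashkov and Sergeev (2012). We include a proof for completeness.

**Lemma 1** *In a monotone sweep circuit, replace each input by a variable, 0 or 1. Give each variable a cost, and let the cost of a path be the sum of the costs in its weight, with multiplicity. Suppose that, at each time $t$ in some set, the cheapest paths of nonzero weight under $M^t$ all use $e_t$. Suppose also that the weights of these paths, over all these times, form a linked set $\{\mu_\gamma:\gamma\in\Gamma\}$ with $|\Gamma|\ge2$. Then the circuit has at least $|\Gamma|/2-K^2$ gates.*

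*Proof.* Let $\operatorname{low}(P)$ be the sum of the cheapest terms of $P$. For polynomials with nonnegative coefficients, $\operatorname{low}(PQ)=\operatorname{low}(P)\operatorname{low}(Q)$, and $\operatorname{low}(P+Q)$ is $\operatorname{low}(P)$, $\operatorname{low}(Q)$ or their sum. Hence the lowest parts of all outputs can be computed with no extra gates. At the given times, $\operatorname{low}(T)$ and $\operatorname{low}(N_{e_t})$ have the same monomials. With at most $K^2$ more additions, we obtain a monotone circuit whose output has monomial set $\mathcal M=\{\mu_\gamma\}$.

Suppose $\mu_\gamma$ divides $\mu_{\gamma'}\mu_{\gamma''}$. On each pair of coordinates, $\gamma$ then agrees with $\gamma'$ or with $\gamma''$. If $\gamma$ differs from $\gamma'$ in some coordinate, pairing that coordinate with each of the others gives $\gamma=\gamma''$. Thus $\gamma\in\{\gamma',\gamma''\}$.

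For a gate $v$, let $X_v$ be its set of monomials, and let $Y_v$ be the set of monomials $y$ with $yX_v\subseteq\mathcal M$. If $|X_v|\ge2$, then $|Y_v|\le1$. Otherwise, take $x\ne x'$ in $X_v$ and $y\ne y'$ in $Y_v$. The monomial $xy'$ would divide $(xy)(x'y')$ and equal neither factor.

Given $\mu\in\mathcal M$, walk down from the output while maintaining $\mu=xy$ with $x\in X_v$, $y\in Y_v$ and $|X_v|\ge2$.

- At a product gate, move to a child with at least two monomials, and transfer the other child's factor of $x$ to $y$.
- At an addition gate, choose a child containing $x$. Move to it if it has at least two monomials, and stop otherwise.

Inputs have at most one monomial, so the walk stops on a wire into an addition gate. This wire determines both $x$ and $y$. There are therefore at least $|\Gamma|/2$ additions. ∎

## 3 A Fast Sweep

We visit the entries row by row. Choose an integer $1\le\tau\le\min(\ell,K)$, and split the rows into at most $\tau$ consecutive groups of at most $m=\lceil K/\tau\rceil$ rows. While a group $R$ is being updated, we sum out in advance the parts of paths that cannot change.

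### 3.1 A reduced graph

View (2) as a sum over paths in the usual trellis. The nodes are the pairs $(s,a)$, a source $o$ and a sink. The edge $o\to(1,a)$ has weight $d_1(a)$, the edge $(s,a)\to(s+1,b)$ has weight $M_{ab}d_{s+1}(b)$, and edges into the sink have weight 1.

Call the positions $1,1+\tau,1+2\tau,\dots$ and $\ell$ *cuts*. Mark the source, the sink, and each $(s,a)$ for which $s$ is a cut or $a\in R$. There are $O(\ell K/\tau)$ marked nodes.

For $s<\ell$, let $V_s$ contain the marked nodes after position $s$, up to and including the next cut. Then $|V_s|\le K+\tau m\le3K$. For $v\in V_s$, define by decreasing $s$

$$B_s(b,v)=d_{s+1}(b)\cdot\begin{cases}\mathbf 1[v=(s+1,b)]&\text{if }(s+1,b)\text{ is marked},\\ \sum_cM_{bc}B_{s+1}(c,v)&\text{otherwise},\end{cases}\tag{3}$$

where $B_{s+1}(c,v)=0$ for $v\notin V_{s+1}$. This sums the paths that enter $(s+1,b)$ and first meet a marked node at $v$. No row in $R$ occurs in (3).

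The *reduced graph* consists of the marked nodes. It keeps the source and sink edges, and joins $(s,a)$ to each $v\in V_s$ with weight

$$W((s,a),v)=\sum_bM_{ab}B_s(b,v).\tag{4}$$

Splitting each trellis path at its marked nodes shows that the total source-to-sink weight is still $T(M)$. The reduced graph has $O(\ell K^2/\tau)$ edges. Computing (3) and (4) takes $O(\ell K^3)$ operations per group.

### 3.2 Evaluating one-variable sub-problems

Row $i\in R$ affects only the $O(\ell K)$ edges leaving the nodes $(s,i)$ with $s<\ell$. Call these edges *active*. When entry $(i,j)$ has trial value $\theta$, their weights are

$$W((s,i),v)=\sum_{b<j}M^{\rm new}_{ib}B_s(b,v)+\theta B_s(j,v)+\sum_{b>j}M^{\rm old}_{ib}B_s(b,v).\tag{5}$$

We compute all suffix sums at the start of the row and extend the prefix sums after each update. Both tasks cost $O(\ell K^2)$ per row. Each use of (5) then costs $O(\ell K)$.

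**Long sentences** If $\ell\ge K$, an evaluation is one forward pass through the reduced graph. It costs $O(\ell K^2/\tau)$.

**Short sentences** If $\ell<K$, we do more work at the start of each row. Call $(1,i),\dots,(\ell-1,i)$ and the sink *targets*. For each target $u$ and marked node $v$, compute the total weight $\eta(v,u)$ of the paths from $v$ to $u$ with no active edge, where $\eta(u,u)=1$. This takes $\ell$ backward passes, or $O(\ell^2K^2/\tau)$ operations.

Let $\alpha(u)$ be the total weight of all paths from $o$ to $u$. Splitting a path at its last active edge gives

$$\alpha(u)=\eta(o,u)+\sum_v\eta(v,u)\sum_{s:\,(s,i)\text{ before }u}\alpha((s,i))\,W((s,i),v),\tag{6}$$

where the inner sum runs over active edges. We process the targets from left to right and keep the inner sums as running totals. Each target changes $O(K)$ totals and needs one sum over the marked nodes. An evaluation thus costs $O(\ell^2K/\tau)$.

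**Algorithm 1** A row-by-row sweep

For each group $R$:

1. Compute (3) and (4).
2. For each row $i\in R$:
   1. Compute the suffix sums in (5). If $\ell<K$, compute $\eta$.
   2. For $j=1,\dots,K$: answer evaluations by a forward pass or by (6), receive $M^{\rm new}_{ij}$, and extend the prefix sums.
   3. Store the final prefix sums as the weights of the active edges.

With a bounded number of evaluations per entry, the total cost is

$$O\!\left(\ell K^3\tau+\ell K^3\min(\ell,K)/\tau\right).\tag{7}$$

The stored tables have $O(\ell K^2)$ entries. Taking $\tau=\lceil\sqrt{\min(\ell,K)}\rceil$ proves the following.

**Theorem 1** *Algorithm 1 answers each evaluation exactly in $O(\ell K\sqrt{\min(\ell,K)})$ operations. The rest of the sweep takes $O(\ell K^3\sqrt{\min(\ell,K)})$ operations. The algorithm is monotone, stores $O(\ell K^2)$ numbers, and does not need the new values in advance.*

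Each sentence may use its own $\tau$, since the order of the entries is the same for all. SCGIS and CD therefore produce the same iterates as before, and the operation count falls by a factor of order $K/\sqrt{\min(\ell,K)}\ge\sqrt K$.

## 4 Comparison of Update Orders

### 4.1 No order is cheaper

One might hope to remove the square root by visiting $M$ in square blocks, or in some irregular order. For monotone methods this is impossible.

**Theorem 2** *For each integer $p\ge1$ there are constants $c_p,n_p>0$ with the following property. If $\ell,K\ge n_p$ and $\ell\le K^p$, then every monotone sweep circuit, for any order, has at least $c_p\,\ell K^3\sqrt{\min(\ell,K)}$ gates.*

We build a chain whose cheapest paths use the current entry twice and also use several entries that will be updated soon. We first locate suitable entries in an arbitrary order, and then construct the chain around them. Throughout, constants may depend on $p$.

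**Parameters** Put $h=3p$, $r=h+4$, $C=3h+28$, $\lambda=32r^3$ and $\Lambda=\lambda+1$. In this proof let

$$\tau=\left\lfloor\sqrt{\min(\ell,K)/C}\right\rfloor,\quad G=\left\lfloor\frac{K}{C\tau^2}\right\rfloor,\quad m=G\tau,\quad k=G\tau^2,\quad D=\left\lfloor\frac{\ell}{60\tau}\right\rfloor.$$

Then $K/(2C)\le k\le K/C$ and $m^2\ge k$. For large $n_p$ we also have $\tau\ge12\lambda$, $D\ge\ell/(120\tau)$ and $m^h\ge K^p\ge D$.

The sentence will contain $D$ *windows*. Name them by distinct strings $\nu=(\nu_1,\dots,\nu_h)$ over the alphabet $[G]\times[\tau]$, which has $m$ letters. Let $\Sigma=[G]\times[\tau]\times[\tau]$, which has $k$ elements $a=(a_0,a_1,a_2)$.

**Batches** Fix disjoint sets $I,J$ of $k$ labels each, and scan the entries of $I\times J$ in update order. Start a batch with an empty set $F$. Add an entry to $F$ if its row and its column each contain fewer than $m$ entries of $F$. End the batch when $|F|=\lambda m^2$, and start another. Write $F_\beta$ for the set built in batch $\beta$.

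Call a row or column *full* in a batch if it contains $m$ entries of $F_\beta$. There are at most $\lambda m$ full rows and $\lambda m$ full columns, and they cover every entry of the batch outside $F_\beta$. So each batch, complete or not, has at most

$$\lambda m^2+2\lambda mk\le3\lambda k^2/\tau\le k^2/4$$

entries. Hence at least $k^2/2$ entries lie in batches that are followed by a complete batch.

Divide these entries into two types. Those in $F_\beta$ or in a full row number at most $\Lambda m$ per column of each batch. The others lie in full columns, so they number at most $\lambda m$ per row of each batch. For one type and one parity of $\beta$, there are at least $k^2/8$ entries.

Reversing the sentence and transposing $M$ preserves (2), so we may exchange rows and columns if necessary. We obtain subsets $Q_\beta$ of the batches, with all $\beta$ of one parity, such that

$$\sum_\beta|Q_\beta|\ge k^2/8,\qquad Q_\beta\text{ has at most }\Lambda m\text{ entries per column},\tag{8}$$

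and each batch $\beta+1$ is complete. From now on, $\beta$ ranges over these indices only.

**Colors** A *filter color* is a pair $(\rho,\kappa)$, where $\kappa\in[G]\times[\tau]$ and $\rho$ is one of the $r$ numbers $1,\dots,h,\ h+2,\ h+3,\ h+5,\ h+6$. A *query color* is a pair $(g,c)\in[G]\times[\tau]$ for a row, and a pair $(g,c')\in[G]\times[\tau^2]$ for a column.

Each row in $I$ and column in $J$ will receive one color. An entry has *signature* $(g,c,c')$ if its row and column have query colors $(g,c)$ and $(g,c')$. An entry has a filter color if its row and column both have that color.

For a window $\nu$ and $a,b\in\Sigma$, the $r$ *required colors* are $(\rho,\nu_\rho)$ for $\rho\le h$, together with

$$(h+2,(a_0,a_1)),\quad(h+3,(a_0,a_2)),\quad(h+5,(b_0,b_1)),\quad(h+6,(b_0,b_2)).$$

Let $\Gamma$ consist of the tuples $(\beta,g,c,c',\nu,a,b)$ for which $Q_\beta$ has an entry with signature $(g,c,c')$ and $F_{\beta+1}$ has an entry of each required color.

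**Lemma 2** *Some coloring gives $|\Gamma|\ge Dk^3\tau^2/(128\Lambda)$.*

*Proof.* Color the rows and columns independently. Each takes a uniform filter color with probability $1/2$, and a uniform query color otherwise.

Fix a tuple with $Q_\beta\neq\emptyset$, and let $X$ count the entries of $Q_\beta$ with its signature. By (8),

$$\xi_\beta:=\mathbb EX=\frac{|Q_\beta|}{4mk}\le\frac\Lambda4.$$

Two entries are equal, share only a row, share only a column, or share neither. Therefore

$$\mathbb EX^2\le\xi_\beta\left(1+\frac{k}{2k}+\frac{\Lambda m}{2m}+\xi_\beta\right)\le\Lambda\xi_\beta.$$

Condition on one entry of $Q_\beta$ having the signature. At least $\lambda m^2-2m\ge\lambda m^2/2$ entries of $F_{\beta+1}$ avoid its row and column. Let $Y$ count those with a given filter color. Each remaining row or column takes this color with probability $q=1/(2rm)$, so

$$\mathbb EY\ge\lambda m^2q^2/2=4r,\qquad\operatorname{Var}Y\le(1+2mq)\,\mathbb EY\le2\,\mathbb EY.$$

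The variance bound holds because an entry of $F_{\beta+1}$ shares a row or column with at most $2m$ others. Chebyshev's inequality gives $\Pr(Y=0)\le1/(2r)$. All required colors are thus present with conditional probability at least $1/2$.

Let $X'=X$ if all required colors are present, and $X'=0$ otherwise. Then $\mathbb EX'\ge\xi_\beta/2$. By Cauchy–Schwarz, the tuple belongs to $\Gamma$ with probability

$$\Pr(X'>0)\ge\frac{(\xi_\beta/2)^2}{\Lambda\xi_\beta}=\frac{\xi_\beta}{4\Lambda}.$$

There are $k\tau$ signatures and $Dk^2$ triples $(\nu,a,b)$. By (8), $\sum_\beta\xi_\beta\ge\tau/32$. Multiplying gives the claimed bound for $\mathbb E|\Gamma|$. ∎

**Changing entries** Fix such a coloring. For each signature present in $Q_\beta$, select one *query entry* and give it the old value $\langle\beta,g,c,c'\rangle$. For each filter color present in $F_{\beta+1}$, select one *filter entry* and give it the old value $\langle\beta,\kappa\rangle_\rho$. Brackets with different lists of letters, or different subscripts, denote different families of variables.

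All other old values in $I\times J$ are 0, as are all new values there. Outside $I\times J$, the old and new values will be equal.

**The chain** Besides $I$ and $J$, we use label sets $R_0,\dots,R_{h+7}$, called *registers*. The registers $R_{h+1},\dots,R_{h+6}$ are copies of $\Sigma$, and the others have one label. Each register has two further copies, $R_\rho^{\rm out}$ and $R_\rho^{\rm in}$. We also use two copies $I',J'$ of $\Sigma$. This makes at most $Ck\le K$ labels.

Each register label $u$ has transitions $u\to u$, $u\to u^{\rm out}$ and $u^{\rm in}\to u$ of weight 1. Transitions not described here or below have weight 0. A label is *open* at position $s$ if its factor $d_s$ is nonzero. Open labels have factor 1 unless another is stated.

*Step* $\rho$ moves a path from $R_{\rho-1}$ to $R_\rho$. A *slot* for this step consists of five consecutive positions. Apart from registers, only labels in

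$$R_{\rho-1}^{\rm out},\qquad I,\qquad J,\qquad R_\rho^{\rm in}$$

are open at the first four positions, respectively. Only registers are open at the fifth. During a slot, a path therefore either waits in its register or takes step $\rho$ through one entry of $I\times J$.

By default, these four sets are entirely open, and all transitions $R_{\rho-1}^{\rm out}\to I$ and $J\to R_\rho^{\rm in}$ have weight 1. Window $\nu$ contains the following slots, in order.

- **Steps $\rho\le h$.** Each has one slot, in which only rows of color $(\rho,\nu_\rho)$ are open.
- **Step $h+1$.** There is one slot for each $c\in[\tau]$. Only rows of query color $(\cdot,c)$ and columns with a query color are open. A column of color $(g,c')$ has factor $\langle\nu,g,c,c'\rangle$, and its transition to $a^{\rm in}$ has weight $\langle g,c',a\rangle$. The label $a^{\rm in}$ has factor $\langle\nu,c,a\rangle$.
- **Step $h+2$.** There is one slot for each value of $a_2$, in which only the labels $a^{\rm out}$ and $a^{\rm in}$ with that value are open. The label $a^{\rm out}$ is joined only to rows of color $(h+2,(a_0,a_1))$, and only columns of that color are joined to $a^{\rm in}$. The step thus preserves $a$ and uses a filter entry of this color.
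- **Step $h+3$.** This is the same, with $a_1$ and $a_2$ exchanged and with $h+3$ in the colors.
- **Step $h+4$.** There is one slot, which uses $I',J'$ in place of $I,J$. The transitions into $I'$ and out of $J'$ are identity matrices. The transition from $a\in I'$ to $b\in J'$ has weight $\langle a,b\rangle$, and $b^{\rm in}$ has factor $\langle\nu,b\rangle$.
- **Steps $h+5$ and $h+6$.** These treat $b$ as steps $h+2$ and $h+3$ treat $a$, with their own colors.

At the last position of each window, only $R_0$ and $R_{h+6}$ are open.

After all windows, step $h+7$ has one slot for each $c'\in[\tau^2]$. In it, $b^{\rm out}$ has factor $\langle c',b\rangle$. Only rows with a query color and columns of query color $(\cdot,c')$ are open. The transition from $b^{\rm out}$ to a row of color $(g,c)$ has weight $\langle g,c,b\rangle$.

Position 1 precedes all slots and has only $R_0$ open. Position $\ell$ has only $R_{h+7}$ open. Registers are open wherever we have not closed them, and at unused positions nothing else is open. No transition weight depends on the position, as (2) requires. A window has $5\tau+h+1\le6\tau$ slots, so we need at most $1+30\tau D+5\tau^2\le\ell$ positions.

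**The cheapest paths** A path of nonzero weight takes steps $1,\dots,h+6$ within one window, and later takes step $h+7$. It makes exactly two passages through query entries and $r$ passages through filter entries.

Give the variable of a query entry $e_t$ cost $t$. Give $\langle\beta,\kappa\rangle_\rho$ cost $\beta$, and all other variables cost 0.

Let $e_t$ be a query entry whose indices $(\beta,g,c,c')$ occur in $\Gamma$. Under $M^t$, all earlier entries of $I\times J$ are zero. The remaining query entries cost at least $t$, with equality only for $e_t$. Batch $\beta$ contains no filter entry, by parity. So the remaining filter entries cost at least $\beta$, with equality only in batch $\beta+1$.

Every path therefore costs at least $2t+r\beta$. Equality holds exactly for the paths that use $e_t$ twice and take all their filter entries from $F_{\beta+1}$. These correspond to the tuples of $\Gamma$ that begin with $(\beta,g,c,c')$. The weight of such a path is

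$$\begin{aligned}&\langle\beta,g,c,c'\rangle^2\,\langle\nu,g,c,c'\rangle\,\langle g,c',a\rangle\,\langle\nu,c,a\rangle\,\langle a,b\rangle\,\langle\nu,b\rangle\,\langle c',b\rangle\,\langle g,c,b\rangle\\&\times\langle\beta,a_0,a_1\rangle_{h+2}\,\langle\beta,a_0,a_2\rangle_{h+3}\,\langle\beta,b_0,b_1\rangle_{h+5}\,\langle\beta,b_0,b_2\rangle_{h+6}\prod_{\rho\le h}\langle\beta,\nu_\rho\rangle_\rho.\end{aligned}$$

Any two of the coordinates $\beta,g,c,c',\nu_1,\dots,\nu_h,a_0,a_1,a_2,b_0,b_1,b_2$ share a bracket, so these monomials are linked. By Lemmas 1 and 2, the number of gates is at least

$$\frac{Dk^3\tau^2}{256\Lambda}-K^2=\Omega\!\left(\ell K^3\sqrt{\min(\ell,K)}\right).$$

This proves Theorem 2. ∎

### 4.2 A worst order

With stored values $S_w(x,y)$, the cost of a sweep does not depend on the order. For chains it does, and a poor order leaves no asymptotic saving over recomputation.

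**Theorem 3** *For every sufficiently large $K$, there is an order for which every monotone sweep circuit has $\Omega(\ell K^4)$ gates, for all $\ell\ge12$.*

*Proof.* Let $k=\lfloor(K-2)/10\rfloor$. Use a start label, an end label, and ten copies $L_1,\dots,L_{10}$ of the integers modulo $k$. The start and end labels have loops of weight 1. The transitions from start to $L_1$ and from $L_{10}$ to end also have weight 1. The other nonzero entries are as follows.

| Block | Entry | Old value | New value |
|---|---|---|---|
| $L_1\to L_2$ | $(\beta,q)$ | $\langle\beta,q\rangle$ | 0 |
| $L_2\to L_3$ | $(q,a)$ | $\langle q,a\rangle$ | unchanged |
| $L_3\to L_4$ | $(a,a+\beta)$ | $\langle\beta,a\rangle$ | 0 |
| $L_4\to L_5$ | $(a+\beta,a)$ | $\langle\beta,a\rangle$ | 0 |
| $L_5\to L_6$ | $(a,b)$ | $\langle a,b\rangle$ | unchanged |
| $L_6\to L_7$ | $(b,b+\beta)$ | $\langle\beta,b\rangle$ | 0 |
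| $L_7\to L_8$ | $(b+\beta,b)$ | $\langle\beta,b\rangle$ | 0 |
| $L_8\to L_9$ | $(b,q)$ | $\langle q,b\rangle$ | unchanged |
| $L_9\to L_{10}$ | $(q,\beta)$ | $\langle\beta,q\rangle$ | 0 |

Only start is open at position 1, and only end at position $\ell$. Both are open in between, where we place $D=\lfloor(\ell-2)/10\rfloor$ disjoint windows of ten positions. Layer $L_n$ is open only at the $n$-th position of each window. In window $\nu$, the factors on $L_1,L_2,L_3,L_6$ are $\langle\nu,\beta\rangle,\langle\nu,q\rangle,\langle\nu,a\rangle,\langle\nu,b\rangle$, respectively. Other open labels have factor 1.

The order runs through $\beta=0,\dots,k-1$. For each $\beta$, it first visits the two entries of value $\langle\beta,q\rangle$ for $q=0,\dots,k-1$. It then visits all entries of value $\langle\beta,a\rangle$ or $\langle\beta,b\rangle$. The remaining entries of $M$ come at the very end.

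Give $\langle\beta,q\rangle$ cost $\beta k+q$, give $\langle\beta,a\rangle$ and $\langle\beta,b\rangle$ cost $\beta$, and give all other variables cost 0. Just before the first entry of value $\langle\beta,q\rangle$ is updated, the cheapest paths pass through the layers as

$$\beta,\ q,\ a,\ a+\beta,\ a,\ b,\ b+\beta,\ b,\ q,\ \beta,$$

for arbitrary $\nu,a,b$. Their weights contain a variable for each of the ten pairs among $(\beta,q,\nu,a,b)$. Lemma 1 gives at least $Dk^4/2-K^2$ gates. ∎

### 4.3 Allowing subtraction

The restriction to monotone circuits in Theorem 2 is necessary, because fast matrix multiplication speeds up Algorithm 1. Conversely, any sweep can be used to multiply matrices.

**Theorem 4**

*(a) Suppose $K\times K$ matrices can be multiplied in $O(K^\omega)$ operations, where $2\le\omega\le3$. For $\ell\ge K$, a row-by-row sweep with a bounded number of evaluations per entry takes $O(\ell K^{2+\omega/2})$ operations.*

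*(b) Let $\ell\ge6$ and $k=\lfloor(K-1)/4\rfloor\ge1$. A sweep circuit with $n$ gates, for any order and with subtraction allowed, yields a circuit with $O(n+K^2)$ gates that multiplies $k\times k$ matrices.*

*Proof.* (a) Equations (3) and (4) amount to $O(\ell)$ products of matrices of size $O(K)$ per group. So (7) becomes $O(\ell K^\omega\tau+\ell K^4/\tau)$. Take $\tau=\lceil K^{2-\omega/2}\rceil$.

(b) Use four sets $L_1,\dots,L_4$ of $k$ labels and one padding label. Open $L_1,L_2,L_3,L_4,L_1,L_2$ at the first six positions, and only the padding label afterwards. Transitions into the padding label have weight 1.

The only nonzero entries of $L_1\times L_2$ form a perfect matching, with old values 1 and new values 0. Number its edges, and their endpoints, in update order. Put fixed matrices $U,A,V$ on $L_2\times L_3$, $L_3\times L_4$ and $L_4\times L_1$. Let $U_q$ be row $q$ of $U$ and $V_q$ column $q$ of $V$, and put $\bar U_q=\sum_{i\ge q}U_i$ and $\bar V_q=\sum_{i\ge q}V_i$. Just before edge $q$ is updated, the two possible outputs are

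$$T_q=\bar U_qA\bar V_q,\qquad N_q=U_qA\bar V_q+\bar U_qAV_q=T_q-T_{q+1}+U_qAV_q,$$

where $T_{k+1}=0$.

For the first kind of output, $\sum_qT_q=\operatorname{tr}(\bar UA\bar V)$. Here $\bar U$ and $\bar V$ can be arbitrary, since $U$ and $V$ are recovered from them by $O(k^2)$ subtractions. For the second kind, $\sum_qN_q-T_1=\operatorname{tr}(UAV)$, and $T_1$ costs $O(k^2)$ operations directly.

In both cases we compute the trace of a product of three arbitrary matrices with $n+O(K^2)$ gates. Its derivatives with respect to the third matrix are the entries of the product of the first two. The Baur–Strassen theorem completes the proof. ∎

With $\omega=2.38$ (Coppersmith and Winograd, 1990), part (a) gives $O(\ell K^{3.19})$. The exponent $9/4$ announced by OpenAI (2026) would give $O(\ell K^{3.13})$. By part (b), an $O(\ell K^2)$ sweep for sentences of length six would already multiply matrices in quadratic time.

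## 5 Conclusions

Sequential and parallel updates have the same cost for ordinary Maxent, but not for monotone computation on chains. For large $\ell$ and $K$, with $\ell$ polynomially bounded in $K$, the cheapest exact monotone sweep over the transition weights takes $\Theta(\ell K^3\sqrt{\min(\ell,K)})$ operations per sentence. The row-by-row order attains this bound, while the worst order takes $\Theta(\ell K^4)$.

These are worst-case operation counts for one sentence, and we have not measured running times. The lower bounds do not cover division or approximate evaluation. With subtraction, the exact cost remains open.
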